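\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ind}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\run}{run}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{How Accurate is Network Lasso?\\ Sharp Error Exponents at Every Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Network Lasso estimates a clustered graph signal from noisy values at a few nodes. Jung, Tran and Mara showed that, if the sampled nodes resolve the clusters by network flows, its total variation error is at most a constant times the total noise. This bound neither averages the noise nor rejects outliers. Under the same flow condition, we show that network Lasso does both when the noise is independent. Each node $i$ has an effective sample size $d_i$, given by a minimum cut. For any convex loss, the probability of a large error at $i$ decays exponentially in $d_i$, regardless of the size of the graph. For symmetric log-concave noise, and for any fraction below $1/2$ of randomly placed arbitrary outliers, the exponent is asymptotically that of $d_i$ direct measurements of the signal value. No estimator has a better exponent over all resolving sampling sets. We deduce a sharp threshold for exact recovery in the presence of outliers. We also reduce the total variation bound by a factor of order $\sqrt{\min_i d_i}$, without assuming that the noise has a mean.
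\end{abstract}

\section{Introduction}

The labels of pixels, sensors or members of a social network tend to agree within tightly connected groups. The network Lasso (nLasso) \cite{Hallac} uses this tendency to infer all labels from a few noisy ones. It minimizes a loss on the sampled nodes plus a multiple of the total variation (TV).

Jung, Tran and Mara \cite{JTM} related the accuracy of nLasso to network flows. Their main theorem concerns a signal $x$ that is constant on clusters, and a sampling set $\M$ that \emph{resolves} these clusters with constants $K>0$ and $L>1$. For the absolute loss and regularization parameter $1/K$, it bounds the error of the estimate $\hat x$ in terms of the noise $e$:\footnote{The constant printed in \cite[Thm.~3]{JTM} is $K+4/(L-1)$. The argument there gives the constant in \eqref{eq:old}, which is also the one in \cite[Thm.~2]{JungTran}. Section~\ref{sec:chain} shows that the extra factor $K$ is needed.}
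\begin{equation}\label{eq:old}
\|\hat x-x\|_{\TV}\le K\Big(1+\frac{4}{L-1}\Big)\sum_{i\in\M}|e[i]|.
\end{equation}
Every sample contributes its full noise to the right-hand side. One gross error makes the bound useless, and independent errors do not cancel.

We keep the condition of \cite{JTM} on the graph and determine how much averaging it guarantees. Suppose that the boundary edges of a cluster feed their weight into it, and that each sampled node can absorb a flow of $K$. Let $Kd_i$ be the additional flow that node $i$ can still send to the sampled nodes, and let $d=\min_i d_i$. Our main result, Theorem~\ref{thm:main}, states that for independent noise
\[
\Prob\{\hat x[i]-x[i]>t\}\le \exp\big(-(1-\varepsilon)R\,d_i\big)\qquad\text{for every node } i .
\]
The rate $R$ is computed from single samples, and the explicit correction $\varepsilon$ vanishes as $d$ grows. The number of nodes, the degrees and the spectrum of the graph do not enter. For a suitable loss, $R$ equals the Chernoff information of one measurement. Thus nLasso, which is not told the clusters, attains at node $i$ the exponent of an optimal estimator given $d_i$ direct measurements of $x[i]$. We prove matching lower bounds (Theorem~\ref{thm:lower}) and strengthen \eqref{eq:old} itself (Theorem~\ref{thm:tv}). Since the loss may be any convex function, we also obtain the extension to other losses proposed in \cite{JTM}.

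The bound \eqref{eq:old} has been carried over to localized linear regression \cite{JungTran}. Related flow or connectivity conditions have been used for exact labels of approximately clustered signals \cite{JungHero} and for the pooling of local datasets \cite{GTV}. The closest statistical result is \cite{JungVess}. It bounds the TV error for the squared loss and Gaussian noise, assumes a compatibility condition with $L>4$, and depends on the spectral gaps of the clusters. Node-wise error bounds are known for fully observed chains \cite{ZhangChatterjee} and, up to logarithmic factors, for fully observed two-dimensional grids \cite{Zhang}. They rely on the geometry of these graphs, and also cover cases with small $d$, in which our bound is uninformative. On general graphs, Chatterjee and Ghoshal \cite{CG} give a deterministic min-max formula for the fitted values. For percolation, bounds that are exponential in a minimum cut are proved in \cite{HST} by a different method. To our knowledge, neither a size-independent node-wise bound nor a sharp error exponent was known for nLasso on general graphs.

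\medskip\noindent{\bf Outline.} Section~\ref{sec:setup} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:examples} evaluates them on two families of graphs. All proofs are in Section~\ref{sec:proofs}.

\medskip\noindent{\bf Notation.} Logarithms are natural. The indicator signal of a node set $A$ is $\Ind_A$. For numbers $\xi_j$ attached to some of the nodes, $\xi(A)$ is the sum of those with $j\in A$. We write $S+j$ for $S\cup\{j\}$.

\section{Problem Formulation}\label{sec:setup}

The data graph $\G=(\V,\mathcal E,\mathbf W)$ is finite, undirected and connected, with positive edge weights $W_{i,j}$. For disjoint $A,B\subseteq\V$, let $W(A,B)$ be the total weight of the edges between $A$ and $B$.

\subsection{Graph Signals}

A graph signal is a map $x:\V\to\mathbb R$, and its TV is
\[
\|x\|_{\TV}=\sum_{\{i,j\}\in\mathcal E}W_{i,j}\,|x[i]-x[j]|.
\]
Fix a partition $\F$ of $\V$ into at least two clusters. Edges between different clusters are \emph{boundary edges}. Throughout, the true signal is \emph{clustered}, which means that $x=\sum_{\C\in\F}a_\C\Ind_\C$. We assume nothing about the values $a_\C$ or their separation.

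\subsection{Recovery via nLasso}

We observe $y[i]=x[i]+e[i]$ on a sampling set $\M\subseteq\V$ of size $M$. Let $\ell(u,y)$ be a real-valued loss that is convex in $u$, with right derivative $\ell'_+$ in $u$. For $\lambda>0$, an nLasso estimate is any
\begin{equation}\label{eq:nlasso}
\hat x\in\argmin_{u\in\mathbb R^\V}\ \sum_{i\in\M}\ell(u[i],y[i])+\lambda\|u\|_{\TV}.
\end{equation}
The method analyzed in \cite{JTM} has $\ell(u,y)=|u-y|$. The partition does not appear in \eqref{eq:nlasso}. Minimizers need not be unique, and our bounds hold for every measurable choice.

\section{How Accurate is Network Lasso?}\label{sec:main}

Our only assumption on the network is that of \cite{JTM}, which we express through net flows.

\begin{definition}[\cite{JTM}]\label{def:resolve}
The set $\M$ \emph{resolves} $\F$ with constants $K$ and $L$ if every orientation of the boundary edges admits a flow with the following properties. Each boundary edge carries $LW_{i,j}$ in its given direction. Every other edge carries at most $W_{i,j}$. The net inflow is zero at unsampled nodes and lies in $[-K,K]$ at sampled nodes.
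\end{definition}

Put $w=W/K$. For a subset $A$ of a cluster $\C$, define
\begin{gather*}
m(A)=|A\cap\M|,\qquad c(A)=w(A,\C\setminus A),\qquad b(A)=w(A,\V\setminus\C),\\
g(A)=m(A)+c(A),\qquad f(A)=g(A)-b(A).
\end{gather*}
Thus $f(A)$ is the amount by which the samples in $A$ and the ties of $A$ to its own cluster exceed its ties to other clusters.

\begin{definition}
The \emph{effective sample size} of a node $i\in\C$ is
\[
d_i=\min\{f(A): i\in A\subseteq\C\}.
\]
We write $d=\min_{i\in\V}d_i$ and $\delta=1-1/L$.
\end{definition}

\begin{lemma}\label{lem:cut}
Let $K>0$ and $L>1$. Then $\M$ resolves $\F$ with constants $K,L$ if and only if
\begin{equation}\label{eq:cut}
L\,b(A)\le g(A)\qquad\text{for all }A\subseteq\C\in\F .
\end{equation}
In this case $\delta g\le f\le g$. Moreover, $\delta W_{\min}/K\le d_i\le m(\C)$ for $i\in\C$, where $W_{\min}$ is the smallest edge weight.
\end{lemma}

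This is a form of the max-flow min-cut theorem; compare \cite{JungHero}. One maximum flow per cluster tests \eqref{eq:cut}, and one more computes a given $d_i$. The requirement $L>1$ cannot be dropped. If \eqref{eq:cut} fails for all $L>1$, some nonempty $A\subseteq\C$ has $f(A)\le0$. With the absolute loss, $\lambda=1/K$ and noiseless samples of $x=\Ind_\C$, the wrong signal $x-\Ind_A$ then does at least as well as $x$ in \eqref{eq:nlasso}.

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\M$ resolve $\F$ with constants $K>0$ and $L>1$. Fix $t\ge0$, $R>0$ and $v\in(0,1]$. Suppose there are independent random variables
\begin{equation}\label{eq:xi}
\xi_j\ \ge\ 1-\frac{\ell'_+(x[j]+t,\,y[j])}{\lambda K},\qquad j\in\M,
\end{equation}
such that
\begin{equation}\label{eq:moment}
\E\,\ee^{R\xi_j}\le1,\qquad \min\{1,\Var(\ee^{R\xi_j})\}\le v .
\end{equation}
Put
\[
\varepsilon=\frac{128\,\log\big(14+(R+v)d\big)}{\delta R d}.
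\]
Then the nLasso estimate \eqref{eq:nlasso} satisfies
\begin{align}
\Prob\{\hat x[i]-x[i]>t\}&\le \ee^{-(1-\varepsilon)Rd_i}\qquad\text{for every }i\in\V,\label{eq:node}\\
\Prob\Big\{\max_{i\in\V}\,(\hat x[i]-x[i])>t\Big\}&\le\sum_{i\in\M}\ee^{-(1-\varepsilon)Rd_i}.\label{eq:sup}
\end{align}
\end{theorem}

The second condition in \eqref{eq:moment} always holds with $v=1$. Lower tails follow by applying the theorem to $-x$ and the loss $\ell(-u,y)$. The first condition in \eqref{eq:moment} is that of Lundberg's inequality \cite{Asmussen}, according to which the partial sums of the $\xi_j$ reach a level $D$ with probability at most $\ee^{-RD}$. Theorem~\ref{thm:main} retains this exponent when partial sums are replaced by sums over the subsets of a network.

We apply the theorem to two noise models. In each, $I$ is the Chernoff information of one measurement.

\begin{itemize}
\item[(O)] \emph{Outliers.} Each sample is corrupted independently with probability $\rho\in(0,1/2)$. Uncorrupted samples have $|e[j]|\le t$, where $t=0$ is allowed. Subject to this, an adversary who sees the signal and the corrupted set chooses all noise values. We use the absolute loss and
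\[
I=-\log\big(2\sqrt{\rho(1-\rho)}\big),\qquad \gamma=\tfrac12\log\tfrac{1-\rho}{\rho},\qquad \lambda=\frac{I}{\gamma K}.
\]
\item[(D)] \emph{Dense noise.} The $e[j]$ are independent with a positive, even, log-concave density $\varphi$, and $t>0$. Following Huber's construction of location estimators from likelihood ratios \cite{Huber}, we use
\[
\ell(u,y)=\int_0^{y-u}\tfrac12\log\frac{\varphi(s-t)}{\varphi(s+t)}\,ds,\qquad
I=-\log\int\!\sqrt{\varphi(s-t)\varphi(s+t)}\,ds,\qquad \lambda=\frac IK .
\]
For Gaussian noise of variance $\sigma^2$ we have $I=t^2/(2\sigma^2)$, and the estimator is nLasso with loss $\frac12(u-y)^2$ and parameter $t/(2K)$.
\end{itemize}

\begin{corollary}\label{cor:models}
Let $\M$ resolve $\F$ with constants $K>0$ and $L>1$, and put $\varepsilon=128\log(14+5Id)/(\delta Id)$. In both models, for every node $i$,
\[
\Prob\{|\hat x[i]-x[i]|>t\}\le2\,\ee^{-(1-\varepsilon)Id_i},\qquad
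\Prob\{\|\hat x-x\|_\infty>t\}\le2M\,\ee^{-(1-\varepsilon)Id}.
\]
\end{corollary}

These exponents are sharp in two senses. On no graph can the factor $d_i$ in Theorem~\ref{thm:main} be increased at a sampled node. Over the class of resolving sampling sets, no estimator improves on the exponent in Corollary~\ref{cor:models}.

\begin{theorem}\label{thm:lower}
Let $K>0$ and $L>1$.
\begin{itemize}
\item[(a)] Take any graph in which $\M$ resolves $\F$ with constants $K,L$. Let $i\in\M$, $R>0$, $\ell(u,y)=\frac12(u-y)^2$ and $t=\lambda K$. There are a clustered signal and independent noise that satisfy the assumptions of Theorem~\ref{thm:main} with $v=1$, and for which
\[
\Prob\{\hat x[i]-x[i]>t\}\ge\tfrac12\ee^{-Rd_i}.
\]
\item[(b)] Fix an instance of model (O) or (D). There are numbers $\pi_n=\ee^{-(1+o(1))In}$, as $n\to\infty$, with the following property. For all integers $n\ge L$ and $k\ge2$, some chain graph with $k$ clusters is resolved with constants $K,L$ by $M=k(n+1)$ samples and has $n\le d_i\le n+1$ at all nodes. On this graph every estimator $\tilde x$, even one that knows $\F$, satisfies
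\[
\sup\Prob\{|\tilde x[i]-x[i]|>t\}\ge\pi_n\ \text{ for all }i,\qquad
\sup\Prob\{\|\tilde x-x\|_\infty>t\}\ge1-\ee^{-k\pi_n}.
\]
The suprema are over clustered signals and, in (O), over adversaries.
\end{itemize}
\end{theorem}

Consequently
\[
d=\frac{\log M}{I}
\]
is a sharp threshold. Fix the model, $L$ and $\alpha\in(0,1)$, and let $M\to\infty$. If $Id\ge(1+\alpha)\log M$, then on every graph $\|\hat x-x\|_\infty\le t$ with probability tending to one. In model (O) with $t=0$ this is \emph{exact} recovery, whereas the right-hand side of \eqref{eq:old} can be arbitrarily large. Conversely, take $n=\lfloor(1-\alpha)I^{-1}\log k\rfloor$ in part (b). Then $Id=(1-\alpha+o(1))\log M$ and $k\pi_n\to\infty$, so the worst-case failure probability of every estimator tends to one. For Gaussian noise the threshold reads $t=\sigma\sqrt{2\log M/d}$.

Finally, we return to the loss and the error measure of \cite{JTM}.

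\begin{theorem}\label{thm:tv}
Let $\M$ resolve $\F$ with constants $K>0$ and $L>1$, and let $\ell(u,y)=|u-y|$.
\begin{itemize}
\item[(a)] For arbitrary noise and $0<\lambda\le1/K$,
\[
\|\hat x-x\|_{\TV}\le\frac{2K+(L+1)/\lambda}{L-1}\sum_{i\in\M}\min\big\{|e[i]|,\ |\hat x[i]-x[i]|\big\}.
\]
\item[(b)] Let the $e[j]$ be independent, and suppose that for some $\sigma>0$
\begin{equation}\label{eq:tail}
\max\big\{\Prob\{e[j]>t\},\,\Prob\{e[j]<-t\}\big\}\le\frac1{2+t/\sigma}\qquad\text{for all }t\ge0 .
\end{equation}
There are constants $\kappa$ and $C_L$, depending only on $L$, such that for $d\ge9\kappa^2$ and $\lambda=\kappa/(K\sqrt d)$,
\[
\max_{i\in\V}\E\,|\hat x[i]-x[i]|\le C_L\frac{\sigma}{\sqrt d},\qquad
\E\,\|\hat x-x\|_{\TV}\le C_L\frac{KM\sigma}{\sqrt d}.
\]
\end{itemize}
\end{theorem}

Part (a) with $\lambda=1/K$ contains \eqref{eq:old}. For Gaussian noise the right-hand side of \eqref{eq:old} has mean of order $KM\sigma$, so part (b) gains a factor of order $\sqrt d$. Condition \eqref{eq:tail} also admits Cauchy noise, for which that mean is infinite.

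\section{Examples}\label{sec:examples}

The results are strongest when $K$ is small. Contrary to a remark in \cite{JTM}, $K$ may be far below the boundary weights, because the flow through one boundary edge can be shared among many samples. In both examples below, $d$ grows linearly with the number of samples per cluster.

\subsection{Chain Graph}\label{sec:chain}

Consider a chain whose clusters are intervals, with weight $1$ inside clusters and $1/2$ between them. Let each cluster contain $n$ samples in arbitrary positions, and put $K=3/(2n)$. A proper nonempty subset $A$ of a cluster has $c(A)\ge\max\{1/K,2b(A)\}$. A whole cluster has $g=n$ and $b\le2n/3$. Hence \eqref{eq:cut} holds with $L=3/2$, and $d\ge n/3$. For Gaussian noise, \eqref{eq:old} gives a TV error of order $|\F|\sigma$ however large $n$ is. Theorem~\ref{thm:tv}(b) gives order $|\F|\sigma/\sqrt n$.

Without randomness, the constant in \eqref{eq:old} can be attained. Take a fully sampled chain of six nodes with weights $2K,2K,K,2K,2K$, and let $x=(0,0,0,1,1,1)$. Then \eqref{eq:cut} holds with $L=3$. Let $y=(0,0,1,1,1,1)$ and $\lambda=1/K$. The objective at $u$ is at least
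\[
\big(|u_1|+|u_1-u_2|+|u_2-u_3|+|u_3-u_4|+|u_4-1|\big)+\big(|u_2|+|u_2-u_3|+|u_3-1|\big)\ge2,
\]
and it equals $2$ at $u=y$. So $\hat x=y$ is a solution, and $\|\hat x-x\|_{\TV}=3K$.

\subsection{Complex Network}

Let each cluster have $N_0$ nodes, of which $n$ are sampled in arbitrary positions. Suppose that $W(A,\C\setminus A)\ge h|A||\C\setminus A|/N_0$ for all $A\subseteq\C$, and that each node has boundary weight at most $\beta$. Put $K=2\beta N_0/n$ and assume $K\le h$. Since $m(A)+|\C\setminus A|\ge n$,
\[
g(A)\ge\frac{|A|}{N_0}\big(m(A)+|\C\setminus A|\big)\ge\frac{n|A|}{N_0}\ge2b(A).
\]
Thus \eqref{eq:cut} holds with $L=2$. Proper nonempty subsets have $c(A)\ge h/(2K)$, so
\[
d\ge\frac n2\min\Big\{1,\frac{h}{4\beta N_0}\Big\}.
\]
Here the total boundary weight of a cluster may be much larger than its internal edge connectivity.

\section{Proofs}\label{sec:proofs}

The nodes whose error exceeds $t$ form a set that satisfies a family of cut inequalities. The number of candidate sets is not bounded in terms of $d$, so we cannot simply sum over them. Instead, we surround a node by a deterministic region with few samples. Either the noise in this region is atypical, or the error set leaves the region. Leaving it raises a minimum cut by a fixed amount, which permits an induction.

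\subsection{Cuts and Critical Sets}

For a cluster $\C$, let $\G_\C$ be the subgraph induced by $\C$ with weights $w$, together with a new node $\star$ joined to each sampled node by an edge of weight $1$. The cut around $A\subseteq\C$ in $\G_\C$ has weight $g(A)$.

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
By Gale's theorem \cite{Gale}, real supplies $(p_i)_{i\in\C}$ can be routed to $\star$ within the capacities of $\G_\C$ if and only if $|p(A)|\le g(A)$ for all $A\subseteq\C$. For a fixed orientation, Definition~\ref{def:resolve} is one such problem per cluster, after division by $K$. Its supplies satisfy $|p(A)|\le Lb(A)$, with equality when all boundary edges of $\C$ point inward. This proves the equivalence, and \eqref{eq:cut} gives $\delta g\le f\le g$.

Since $\G$ is connected, a nonempty $A\subseteq\C$ has $\max\{c(A),b(A)\}\ge W_{\min}/K$. Hence $g(A)\ge W_{\min}/K$, which gives the lower bound on $d_i$. Finally, $d_i\le f(\C)\le m(\C)$.
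\end{proof}

From now on we assume \eqref{eq:cut} and fix a cluster $\C$. The function $f$ is a cut function plus a modular function, so it is submodular on the subsets of $\C$. It satisfies $f(\emptyset)=0$ and $f(A)\ge d>0$ for $A\ne\emptyset$. Given $(\xi_j)_{j\in\M}$, call $A\subseteq\C$ \emph{critical} if
\begin{equation}\label{eq:critical}
\xi(U)\ge f(U)-2w(U,A\setminus U)\qquad\text{for all }U\subseteq A .
\end{equation}
A critical set has $\xi(A)\ge f(A)$. In particular, if it is nonempty it contains a sampled node. The next lemma is the standard level-set argument, which also underlies the formulas of \cite{CG}.

\begin{lemma}\label{lem:level}
If \eqref{eq:xi} holds, then $A_t=\{j\in\C:\hat x[j]-x[j]>t\}$ is critical.
\end{lemma}

\begin{proof}
Let $U\subseteq A_t$. The derivative of the objective at $\hat x$ in the direction $-\Ind_U$ is nonnegative. By convexity, a sampled node $j\in U$ contributes at most $-\ell'_+(x[j]+t,y[j])\le\lambda K(\xi_j-1)$. Since $x$ is constant on $\C$, an edge from $U$ to $\C\setminus A_t$ contributes $-\lambda W_{i,j}$. Any other edge leaving $U$ contributes at most $\lambda W_{i,j}$. Division by $\lambda K$ gives
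\[
0\le\xi(U)-m(U)-w(U,\C\setminus A_t)+w(U,A_t\setminus U)+b(U),
\]
which is \eqref{eq:critical}.
\end{proof}

\subsection{A Maximal Inequality}

Given a linear order on $\C$, let $\run(A)$ be the number of maximal intervals of consecutive nodes contained in $A$. The next lemma combines two known devices: tree packings as a tool for studying cuts \cite{Karger}, and the depth-first reduction of a tree to a chain \cite{CesaBianchi,DFS}.

\begin{lemma}\label{lem:order}
There is a random order on $\C$ such that $\E\run(A)\le 2f(A)/(\delta d)$ for all $A\subseteq\C$.
\end{lemma}

\begin{proof}
We use the fractional Tutte--Nash-Williams theorem \cite[Chs.~50--51]{Schrijver}. It states that if, for all $k$, every partition of a weighted graph into $k$ parts is crossed by weight at least $\theta(k-1)$, then some random spanning tree contains each edge with probability at most its weight divided by $\theta$. All cuts of $\G_\C$ have weight at least $d$, so we may take $\theta=d/2$.

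Order $\C$ by first visits in a depth-first tour of this tree that starts and ends at $\star$. The tour uses each tree edge twice, and crosses the cut around $A$ at least $2\run(A)$ times. Hence $\run(A)$ is at most the number of tree edges in this cut. The mean of that number is at most $2g(A)/d\le2f(A)/(\delta d)$.
\end{proof}

\begin{lemma}\label{lem:max}
Let the $\xi_j$ be independent and satisfy \eqref{eq:moment}. For $B\subseteq\C$ and $\Lambda\ge\log14$,
\[
\E\max_{U\subseteq B}\exp\Big(R\xi(U)-\frac{4\Lambda}{\delta d}f(U)\Big)\le\exp\Big(16\,\ee^{-\Lambda}\big(1+2v\,m(B)\big)\Big).
\]
\end{lemma}

\begin{proof}
Put $q=\ee^{-\Lambda}$ and $n=m(B)$. The case $n=0$ is trivial. Let $Z_j=\ee^{R\xi_j}+1-\E\,\ee^{R\xi_j}$. Then $Z_j\ge\ee^{R\xi_j}$, $\E Z_j=1$, and the variance is unchanged. By Lemma~\ref{lem:order} and Jensen's inequality,
\[
\exp\big(-4\Lambda f(U)/(\delta d)\big)\le\E\,q^{2\run(U)},
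\]
where the order is independent of $\xi$. Restricting the order and $U$ to $B\cap\M$ does not increase the number of runs. It therefore suffices to show, for any fixed numbering of $B\cap\M$, that
\begin{equation}\label{eq:path}
\E\max_{U\subseteq\{1,\dots,n\}}q^{2\run(U)}\prod_{j\in U}Z_j\le\exp\big(16q(1+2vn)\big).
\end{equation}
Divide $\{1,\dots,n\}$ into $J\le1+2vn$ consecutive blocks of length at most $1/v$.

\emph{One interval.} Consider a block of length $p\ge2$, and renumber it $1,\dots,p$. Then $v<1$, so $\Var Z_j\le v$. Let $Y_k=\max_{j\le k}Z_j\cdots Z_k$ and $Y=\max_{k\le p}Y_k$. Since $Y_{k+1}=Z_{k+1}\max\{Y_k,1\}$, the sequence $(Y_k)$ is a nonnegative submartingale. Also, $Y_p$ is the maximum of the martingale $Z_p,\ Z_pZ_{p-1},\dots$. Two applications of Doob's $L^2$ inequality give
\[
\E Y^2\le4\,\E Y_p^2\le16(1+v)^p\le16\,\ee,\qquad\text{so}\qquad\E Y\le7 .
\]

\emph{Several intervals.} We claim that the largest product of the $Z_j$ over $l$ disjoint nonempty intervals of the block has mean at most $7^l$. The proof is the splitting argument of van den Berg and Kesten \cite{BK}. Take independent copies $Z^{(1)},\dots,Z^{(l)}$ of the sequence. For one index $j$ at a time, let the $k$th interval use $Z_j^{(k)}$ instead of $Z_j$. Condition on all variables at other indices. Because the intervals are disjoint, the maximum before the replacement is $\max\{a_0,a_1Z_j,\dots,a_lZ_j\}$ for certain constants $a_k\ge0$. If $a_{k^*}$ is the largest of $a_1,\dots,a_l$, this has the same law as $\max\{a_0,a_{k^*}Z_j^{(k^*)}\}$. The latter is at most the maximum after the replacement. So no step lowers the mean. After the last step we drop the disjointness constraint and obtain the bound $(\E Y)^l$.

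\emph{Combining the blocks.} A \emph{switch} of $U$ is a pair $(j,j+1)$, $0\le j\le n$, with exactly one member in $U$. There are $2\run(U)$ switches. Classify the sets $U$ by recording which of the $J+1$ pairs at block borders are switches, and how many switches $k_Q$ lie inside each block $Q$. The class determines whether the first element of each block is in $U$. If $k_Q=0$, it thus determines $U\cap Q$, and the product over this set has mean $1$. If $k_Q\ge1$, it determines the number of runs of $U\cap Q$, which is between $1$ and $k_Q$. The blocks are independent. Summing over the classes, we bound the left-hand side of \eqref{eq:path} by
\[
(1+q)^{J+1}\Big(\sum_{k\ge0}(7q)^k\Big)^{J}\le\exp\big(q(J+1)+14qJ\big)\le\exp(16qJ),
\]
where we used $7q\le1/2$.
\end{proof}

\subsection{Localization}

For $S\subseteq\C$ let
\[
r(S)=\min\{f(A):S\subseteq A\subseteq\C\},
\]
so that $r(\{i\})=d_i$ and $r(\emptyset)=0$. The function $r$ is nondecreasing. It is also submodular, as one sees by taking the union and the intersection of two minimizers. Arbitrarily many nodes may each raise $r(S)$ only slightly. The next lemma shows that one small cut encloses all of them. This is what makes Theorem~\ref{thm:main} independent of the size of the graph.

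\begin{lemma}\label{lem:local}
For every nonempty $S\subseteq\C$ there is a set $B$ with $S\subseteq B\subseteq\C$ such that
\[
f(B)\le5r(S),\qquad r(S+j)>r(S)+\delta d/30\quad\text{for all }j\in\C\setminus B .
\]
\end{lemma}

\begin{proof}
Put $a=\delta d/3$ and $H=\{j\in\C:r(S+j)\le r(S)+a/10\}$. This set contains $S$. It suffices to prove $r(H)\le5r(S)$, since $B$ can then be taken to attain $r(H)$.

We use Edmonds' greedy weights. Enumerate $H=\{j_1,j_2,\dots\}$, set
\[
\nu_{j_k}=r(\{j_1,\dots,j_k\})-r(\{j_1,\dots,j_{k-1}\})\ge0,
\]
and let $\nu$ vanish outside $H$. Then $\nu(\C)=r(H)$. Submodularity gives $\nu(A)\le r(A\cap H)\le f(A)$ for every $A\subseteq\C$.

Give each node $j$ a line segment of length $\nu_j$, and place independent Poisson processes of intensity $1/a$ on the segments. Let $P\subseteq H$ consist of the nodes whose segment contains a point. Then $\E|P|\le r(H)/a$. Choose, as a function of $P$, a set $A$ attaining $r(S\cup P)$. By submodularity $f(A)\le r(S)+a|P|/10$, and so
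\begin{equation}\label{eq:small}
\E f(A)\le r(S)+r(H)/10 .
\end{equation}

Independently, draw the order of Lemma~\ref{lem:order}, and concatenate the segments in this order to form $[0,r(H)]$. Given the order, the points are a Poisson process on this interval. Let $\Theta$ be the Lebesgue measure of the set of $s\in[0,r(H)-a]$ for which $(s,s+a)$ contains no point. Then $\E\Theta\le r(H)/\ee$.

Since $P\subseteq A$, the segments of the nodes outside $A$ form at most $\run(A)+1$ intervals without points. Such an interval of length $\theta$ contributes at least $\theta-a$ to $\Theta$. Therefore
\[
r(H)=\nu(A)+\nu(\C\setminus A)\le f(A)+a\big(\run(A)+1\big)+\Theta .
\]
The set $A$ is independent of the order, so $a\,\E\run(A)\le\frac23\E f(A)$. It is nonempty, so $a\le f(A)/3$. Taking expectations and using \eqref{eq:small}, we obtain
\[
(1-1/\ee)\,r(H)\le2\,\E f(A)\le2r(S)+r(H)/5 .
\]
As $1-1/\ee-1/5>2/5$, the claim follows.
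\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $\Lambda=\log(14+(R+v)d)$ and $\eta=\Lambda/(\delta d)$, so that $\varepsilon R=128\eta$. We may assume $R\ge128\eta$, since otherwise both bounds exceed $1$. Let $R'=R-68\eta\ge60\eta$. For nonempty $S\subseteq\C$, let $\Omega_S$ be the event that some critical set contains $S$. We prove
\begin{equation}\label{eq:induction}
\Prob(\Omega_S)\le\ee^{-R'r(S)}
\end{equation}
by downward induction on $|S|$.

Fix $S$ and assume \eqref{eq:induction} for all larger subsets of $\C$, if there are any. Write $r=r(S)$ and take $B$ from Lemma~\ref{lem:local}. Both $m(B)$ and $c(B)$ are at most $g(B)\le5r/\delta$. Define
\[
T=\sum_{j\in\C\setminus B}w(B,\{j\})\,\mathbf 1_{\Omega_{S+j}} .
\]
We have $R'\delta d/30\ge2\Lambda$ and $Rd\le\ee^\Lambda$. Markov's inequality, the induction hypothesis and Lemma~\ref{lem:local} therefore give
\begin{equation}\label{eq:escape}
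\Prob\{T>\eta r/R\}\le\frac{R}{\eta r}\cdot\frac{5r}{\delta}\,\ee^{-R'(r+\delta d/30)}
\le\frac{5Rd}{\Lambda}\,\ee^{-2\Lambda}\,\ee^{-R'r}\le\frac12\ee^{-R'r}.
\end{equation}

Now suppose that $\Omega_S$ occurs and $T\le\eta r/R$. Let $A\supseteq S$ be critical, and put $U=A\cap B$. The event $\Omega_{S+j}$ occurs for each $j\in A\setminus B$, so $w(U,A\setminus U)\le T$. Also $f(U)\ge r$, because $U\supseteq S$. By \eqref{eq:critical},
\[
R\xi(U)-4\eta f(U)\ge(R-4\eta)f(U)-2\eta r\ge(R-6\eta)r .
\]
Lemma~\ref{lem:max} and Markov's inequality yield
\[
\Prob\big(\Omega_S\cap\{T\le\eta r/R\}\big)\le\exp\Big(16\,\ee^{-\Lambda}+160\,\ee^{-\Lambda}vr/\delta-(R-6\eta)r\Big).
\]
Since $\ee^{-\Lambda}v\le1/d$ and $\Lambda\ge\log14$, the second term in the exponent is at most $160\eta r/\Lambda\le61\eta r$. For the first term, $16\,\ee^{-\Lambda}+\log2\le\Lambda\le\eta r$. The probability is thus at most $\frac12\ee^{-R'r}$. Together with \eqref{eq:escape}, this proves \eqref{eq:induction}.

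By Lemma~\ref{lem:level}, the event $\hat x[i]-x[i]>t$ implies $\Omega_{\{i\}}$ in the cluster of $i$. As $R'\ge(1-\varepsilon)R$, we obtain \eqref{eq:node}. If the error exceeds $t$ anywhere, then some $A_t$ is a nonempty critical set and so contains a sampled node. A union bound over $\M$ gives \eqref{eq:sup}. \qed

\subsection{Proof of Corollary~\ref{cor:models}}

In model (O), let $X_j=\gamma$ if sample $j$ is corrupted and $X_j=-\gamma$ otherwise. In model (D), the loss is convex because $\varphi$ is log-concave, and we let
\[
X_j=\tfrac12\log\frac{\varphi(e[j]-2t)}{\varphi(e[j])}=-\ell'_+(x[j]+t,y[j]).
\]
In both models the variables $\xi_j=1+X_j/I$ are independent and satisfy \eqref{eq:xi}. Direct computation gives $\E\,\ee^{X_j}=\ee^{-I}$ and $\E\,\ee^{2X_j}=1$. Thus $\ee^{I\xi_j}$ has mean $1$ and variance $\ee^{2I}-1$, and this variance is at most $4I$ when $I\le1/4$. Theorem~\ref{thm:main} applies with $R=I$ and $v=\min\{1,4I\}$. Both models are symmetric under a change of sign, so the lower tails obey the same bounds. \qed

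\subsection{Proof of Theorem~\ref{thm:lower}}

(a) Here \eqref{eq:xi} holds with equality for $\xi_j=e[j]/t$. Let $\xi_j=0$ for $j\ne i$. Let $\xi_i=d_i+R^{-1}\log(3/2)$ with probability $\frac12\ee^{-Rd_i}$, and $\xi_i=-R^{-1}\log4$ otherwise. Then $\E\,\ee^{R\xi_i}\le\frac34+\frac14$. Let $x$ equal $0$ on the cluster $\C$ of $i$ and $3t$ elsewhere.

Consider the event $\xi_i>d_i$. For the reflected problem, the variables in \eqref{eq:xi} are $-e[j]/t\le0$, so it has no nonempty critical set. By Lemma~\ref{lem:level}, $\hat x\ge x-t$. In particular $\hat x>t$ outside $\C$.

Suppose that $i\notin A_t$. Choose $A\subseteq\C$ with $i\in A$ and $f(A)=d_i$, and put $U=A\setminus A_t$. We have $\hat x\le t$ on $U$. Hence the derivative of the objective at $\hat x$ in the direction $\Ind_U$, divided by $t$, is at most
\[
m(U)-\xi_i+w\big(U,\C\setminus(A_t\cup U)\big)-w(U,A_t)-b(U)=f(A_t\cup A)-f(A_t)-\xi_i .
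\]
By submodularity and $f\ge0$, this is at most $f(A)-\xi_i<0$. That contradicts optimality, so $i\in A_t$ on the event considered.

(b) Take a chain of $k$ consecutive clusters, each with $n+1$ nodes, all sampled. Use the weight $K(n+1)$ inside clusters and $K/2$ between them. Every nonempty subset of a cluster has $g\ge n+1$ and $b\le1$. So \eqref{eq:cut} holds, and $n\le d_i\le n+1$.

Fix $\Delta>2t$, and draw the cluster values independently and uniformly from $\{0,\Delta\}$. In model (O), let uncorrupted samples be exact and let corrupted samples show the other value. Let $\pi_n(\Delta)$ be the Bayes error for deciding one cluster value from its $n+1$ samples. An estimate within $t$ of $x[i]$ identifies the value of the cluster of $i$. The clusters are independent. Hence any estimator fails at a given node with probability at least $\pi_n(\Delta)$, and succeeds at all nodes with probability at most $(1-\pi_n(\Delta))^k$.

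Let $\pi_n=\lim_{\Delta\downarrow2t}\pi_n(\Delta)$. In (O) the Bayes error does not depend on $\Delta$. In (D) the limit is the Bayes error at $\Delta=2t$, since translation is continuous in $L^1$. By Chernoff's theorem \cite{Chernoff}, the Bayes error between two fixed densities $p_0,p_1$ decays in the number of independent samples with exponent $-\min_{0\le s\le1}\log\int p_0^sp_1^{1-s}$. In both models a reflection exchanges $p_0$ and $p_1$. By convexity the minimum is at $s=1/2$, and the exponent is $I$. \qed

\subsection{Proof of Theorem~\ref{thm:tv}}

Put $z=\hat x-x$ and $\mu=\lambda K$. We bound the positive part $z^+$; the negative part is treated by reflection. At level $t$, let $s_j=1$ if $e[j]>t$ and $s_j=-1$ otherwise. Then $\xi_j=1+s_j/\mu$ satisfies \eqref{eq:xi}. Write $A_{\C,t}$ for the set $A_t$ in the cluster $\C$.

By \eqref{eq:cut} we have $b\le f/(L-1)$, and so $c+b=f+2b-m\le\frac{L+1}{L-1}f-m$. Since $z^+=\int_0^\infty\sum_\C\Ind_{A_{\C,t}}\,dt$, it follows that
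\begin{equation}\label{eq:coarea}
\|z^+\|_{\TV}\le K\int_0^\infty\sum_{\C\in\F}\Big(\frac{L+1}{L-1}f(A_{\C,t})-m(A_{\C,t})\Big)\,dt .
\end{equation}

(a) Let $n_{\C,t}\le m(A_{\C,t})$ count the sampled nodes of $A_{\C,t}$ with $e[j]>t$. As $\mu\le1$, the remaining sampled nodes of this set have $\xi_j\le0$. Lemma~\ref{lem:level} gives $f(A_{\C,t})\le(1+1/\mu)\,n_{\C,t}$. Each summand in \eqref{eq:coarea} is therefore at most $\frac{2+(L+1)/\mu}{L-1}\,n_{\C,t}$. Moreover,
\[
\int_0^\infty\sum_{\C\in\F}n_{\C,t}\,dt=\sum_{j\in\M}\min\{e[j]^+,z[j]^+\}.
\]
Adding the corresponding bound for the negative part proves (a).

(b) Choose $\kappa=\kappa(L)$ so large that $\delta\kappa^2\ge16$ and
\[
128\log(14+5\kappa^2\tau^2)\le\delta\kappa^2\tau/2\qquad\text{for all }\tau\ge3 .
\]
We have $\mu=\kappa/\sqrt d\le1/3$. Parametrize the level by $t=\sigma(\ee^{2\mu\tau}-1)$ with $\tau\ge0$, so that
\begin{equation}\label{eq:dt}
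dt/d\tau\le2\sigma\mu\,\ee^{\tau}.
\end{equation}

First let $\tau\ge3$, and put $\gamma=\mu\tau$, $R=\mu\gamma$ and $v=\min\{1,4\gamma^2\}$. Then $R\xi_j=R+\gamma s_j$. By \eqref{eq:tail}, $\Prob\{s_j=1\}\le1/(1+\ee^{2\gamma})$, whence $\E\,\ee^{\gamma s_j}\le1/\cosh\gamma$. The function $\theta^{-1}\log\cosh\theta$ is increasing and is at least $\theta/3$ on $(0,1]$. Comparing its values at $\gamma$ and $3\mu$ gives $\ee^R\le\cosh\gamma$. The two-valued variable $\ee^{R\xi_j}$ has variance at most $(\ee^R\sinh\gamma)^2\le(\cosh\gamma\sinh\gamma)^2$, which is at most $4\gamma^2$ for $\gamma\le1$. So \eqref{eq:moment} holds.

Since $Rd=\kappa^2\tau$ and $(R+v)d\le5\kappa^2\tau^2$, we have $\varepsilon\le1/2$. Theorem~\ref{thm:main} gives $\Prob\{z[i]>t\}\le\ee^{-\kappa^2\tau/2}\le\ee^{-2\tau}$. By \eqref{eq:dt},
\[
\E\,z[i]^+\le2\sigma\mu\Big(\int_0^3\ee^\tau d\tau+\int_3^\infty\ee^{-\tau}d\tau\Big)\le40\,\sigma\mu .
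\]
This proves the first bound.

For the second, Lemma~\ref{lem:level} gives
\[
f(A_{\C,t})\le2\max_{U\subseteq\C}\big(\xi(U)-f(U)/2\big).
\]
For $\tau\ge3$, apply Lemma~\ref{lem:max} with $B=\C$ and $\Lambda=\delta Rd/8\ge2\tau$, and then Jensen's inequality. Using $1/R\le d\le m(\C)$ and $v/R\le4\tau$, we obtain
\begin{equation}\label{eq:meanf}
\E f(A_{\C,t})\le\frac{32}{R}\,\ee^{-2\tau}\big(1+2v\,m(\C)\big)\le32(1+8\tau)\,\ee^{-2\tau}m(\C).
\end{equation}

For $\tau<3$, keep the values of $\gamma$, $R$ and $v$ that belong to $\tau=3$, and consider the variables $\xi_j-3$. We have $R(\xi_j-3)=\gamma s_j-2R$. Since $\Prob\{s_j=1\}\le1/2$,
\[
\E\,\ee^{\gamma s_j}\le\cosh\gamma\le\ee^{\gamma^2/2}\le\ee^{2R}.
\]
The variance of $\ee^{R(\xi_j-3)}$ is at most $\sinh^2\gamma\le4\gamma^2$. So the variables $\xi_j-3$ satisfy \eqref{eq:moment}, and the argument for \eqref{eq:meanf} gives
\[
\E f(A_{\C,t})\le(6+800\,\ee^{-6})\,m(\C)\le8m(\C).
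\]
Insert this bound and \eqref{eq:meanf} into \eqref{eq:coarea}, and use \eqref{eq:dt} and $\sum_\C m(\C)=M$. It follows that $\E\|z^+\|_{\TV}$ is at most an absolute constant times $\frac{L+1}{L-1}KM\sigma\mu$. As $\mu=\kappa/\sqrt d$, this is the second bound. \qed

\section{Conclusions}

The flow condition of \cite{JTM} guarantees both stability and averaging. The capacity that remains after the boundary flow has been routed acts as a sample size at each node. With a suitable loss, nLasso turns this sample size into the best error exponent that any estimator can guarantee over all resolving sampling sets.

We have not optimized the constant $128$, so the tail bounds are informative only when $Rd$ is large. The parameter $\lambda$ depends on $K$ and on the noise model or on $d$, and we do not know whether a data-driven choice retains the sharp exponent. Our proofs use level sets, and leave open the case of vector-valued signals with a Euclidean penalty.

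\end{document}
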